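\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\ZZ}{\mathscr{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Bin}{\mathcal{B}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Memory requirements for adaptive control with kinky inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive model predictive control (MPC) based on kinky inference can steer an unknown system to the origin without excitation, but the existing guarantee keeps every measurement. We ask how much has to be remembered, for noise-free systems with measured state.

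For Lipschitz dynamics, we give a forgetting rule under which a quadratic-cost MPC converges to the origin, without excitation, while its data set never exceeds a size fixed in advance. We assume a known invariant constraint set, uniformly cost controllable nominal models, and a sufficiently long horizon.

We then count bits, for fully actuated systems on a cube in $\R^n$ and arbitrary deterministic, time-invariant, finite-state controllers. If the unknown term is Lipschitz, finitely many bits suffice for exponential convergence. If it is H\"older with exponent $\lambda<1$, the least number of bits that guarantees asymptotic accuracy $\eps$ is of order exactly $\eps^{-n(1-\lambda)/\lambda}$ as $\eps\to0$.
\end{abstract}

\section{Introduction}

\paragraph*{Motivation}
Kinky inference predicts an unknown H\"older function from stored samples \citep{calliess2014}. \citet{zuliani2024} showed that a robust MPC scheme which learns in this way converges to the origin using only a tracking cost. Their proof tracks the integral of the width of the confidence bounds. This integral is monotone because no sample is ever removed. The controller therefore needs unbounded storage, and each model evaluation becomes more expensive with time.

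It is not clear that this can be avoided. Thinning the data at a fixed resolution bounds its size, but the resulting error bound only gives convergence to a neighborhood of the origin. Convergence to the origin itself calls for new samples at smaller and smaller scales. The old samples cannot simply be dropped, because the state may approach the origin and then climb back through the scales that have been forgotten. We ask whether bounded memory is nevertheless compatible with convergence and, when it is not, how much memory a given accuracy costs.

\paragraph*{Related works}
Kinky inference is used for adaptive control by \citet{calliess2020} and for MPC by \citet{limon2017}. The closest results on forgetting concern Gaussian processes. \citet{umlauft2020a} obtain asymptotic stability under a data budget; see also \citet{umlauft2020b}. Their setting is continuous-time, and an event trigger measures the dynamics at the current state whenever the model becomes too uncertain there. In discrete time, this measurement arrives only after the state has moved elsewhere. Data budgets have also been studied for online classification \citep{dekel2008}.

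The limits of feedback for $x_{t+1}=u_t+g(x_t)$ with unknown Lipschitz $g$ were studied by \citet{xie2000} and, for vector states, by \citet{liu2026}. These works concern boundedness and allow the controller to use the entire past. For compact families of stabilizable linear systems, \citet{shakouri2026} show that static feedback can fail while two real controller states suffice. Lower bounds for finite-state machines are known in hypothesis testing \citep{hellman1970} and in prediction \citep{dar2011}. We are not aware of such bounds for nonparametric adaptive regulation, where the machine influences its own data.

\paragraph*{Contribution}
We consider noise-free systems with measured state and known H\"older constants.
\begin{itemize}
\item For Lipschitz dynamics, a bounded data set suffices for convergence without excitation (Theorem~\ref{thm:samples}). The result applies to a quadratic-cost MPC with an invariant constraint set, uniformly cost controllable models, and a long enough horizon. The choice of what to forget matters: for a scalar deadbeat controller covered by the theorem, each sliding window fails on some system (Proposition~\ref{prop:window}).
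\item For fully actuated systems on a cube, we find the order of growth of the memory needed by any deterministic, time-invariant, finite-state controller (Theorem~\ref{thm:bits}). Finite memory can guarantee convergence to the origin if and only if $\lambda=1$. For $\lambda<1$, accuracy $\eps$ costs $\Theta(\eps^{-n(1-\lambda)/\lambda})$ bits.
\end{itemize}

\paragraph*{Outline}
Section~\ref{sec:setup} describes the system, the MPC scheme and the forgetting rule. Section~\ref{sec:analysis} proves the two theorems. Section~\ref{sec:example} treats sliding windows, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph*{Notation}
Throughout, $\|\cdot\|$ is the maximum norm, $\dist$ is the associated distance, and $\Ball(r):=[-r,r]^n$. We write $\oplus$ for the Minkowski sum, $\vol$ for Lebesgue measure, and $\one$ for the all-ones vector. Minima, maxima and roundings of vectors are componentwise.

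\section{Problem Setup}\label{sec:setup}

\paragraph*{System description:}
Let $z_t:=(x_t,u_t)\in\R^n\times\R^m$, and let the state be measured. The dynamics are
\begin{equation}\label{eq:system}
x_{t+1}=f(z_t):=\hat f(z_t)+g(y_t),\qquad y_t:=\pi z_t\in\R^d .
\end{equation}
Here $\hat f$ is known, $g$ is unknown, and the known projection $\pi$ selects the $d\le n+m$ coordinates on which $g$ depends. We impose $z_t\in\ZZ$, where $\ZZ$ is a compact convex polytope containing the origin. Its projection on the state space is $\X$.

\begin{assumption}\label{ass:system}
The map $\hat f$ is Lipschitz, $\hat f(0)=g(0)=0$, and $f(\ZZ)\subseteq\X$. For known $q>0$ and $\lambda\in(0,1]$,
\begin{equation}\label{eq:holder}
\|g(y)-g(y')\|\le q\|y-y'\|^\lambda\qquad\forall y,y'\in\pi\ZZ .
\end{equation}
\end{assumption}

The inclusion $f(\ZZ)\subseteq\X$ means that $\ZZ$ consists of pairs that are safe according to prior knowledge. This separation of safety from learning follows \citet{aswani2013} and \citet{limon2017}. It replaces the tubes of \citet{zuliani2024}, whose feasibility argument needs nested uncertainty sets.

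An important special case is the \emph{fully actuated system}
\begin{equation}\label{eq:full}
x_{t+1}=u_t+g(x_t),\qquad \X=\Ball(4),\quad \U=\Ball(3),\quad \ZZ=\X\times\U,\quad g\in\G,
\end{equation}
where $\G$ is the set of all $g:\X\to\Ball(1)$ that satisfy $g(0)=0$ and \eqref{eq:holder}.

\paragraph*{Kinky inference:}
A \emph{data set} is a finite set $\D\subset\pi\ZZ$ that contains $0$. Each of its points is stored with the value of $g$ there, which is available from $g(y_t)=x_{t+1}-\hat f(z_t)$. Define
\[
w^{\max}_\D(y):=\min_{y'\in\D}\big[g(y')+\one q\|y-y'\|^\lambda\big],\qquad
w^{\min}_\D(y):=\max_{y'\in\D}\big[g(y')-\one q\|y-y'\|^\lambda\big],
\]
and $g_\D:=(w^{\max}_\D+w^{\min}_\D)/2$. All three functions satisfy \eqref{eq:holder}. The two bounds enclose $g(y)$ and differ by at most $2q\dist(y,\D)^\lambda$, so
\begin{equation}\label{eq:error}
\|g(y)-g_\D(y)\|\le q\dist(y,\D)^\lambda .
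\end{equation}
The nominal model is $f_\D(z):=\Pi(\hat f(z)+g_\D(\pi z))$, where $\Pi$ is the Euclidean projection onto $\X$.

\paragraph*{Model Predictive Control scheme:}
Let $\ell(z):=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. For a horizon $N$ and $x\in\X$, define
\begin{equation}\label{eq:mpc}
V_\D(x):=\min\Big\{\sum_{k=0}^{N-1}\ell(\bar z_k)\ :\ \bar x_0=x,\ \ \bar z_k=(\bar x_k,\bar u_k)\in\ZZ,\ \ \bar x_{k+1}=f_\D(\bar z_k)\Big\}.
\end{equation}
The problem is feasible because $f_\D(\ZZ)\subseteq\X$, and the minimum is attained by compactness. The MPC law $\kappa_\D(x)$ is the first input of a minimizer. We need only the following property of the feedback laws, so other controllers may also be used.

\begin{assumption}\label{ass:iss}
There are known $\Gamma\ge1$ and $\rho\in(0,1)$ such that, for every fixed data set $\D$ and every $x_0\in\X$, system \eqref{eq:system} with $u_t=\kappa_\D(x_t)$ satisfies $z_t\in\ZZ$ and
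\begin{equation}\label{eq:iss}
\|z_t\|\le\Gamma\rho^t\|x_0\|+\Gamma\max_{s<t}\dist(y_s,\D)\qquad\forall t\in\N,
\end{equation}
where the maximum is zero for $t=0$.
\end{assumption}

This property follows from cost controllability by the argument of \citet{grimm2005}. We include the proof to show that the constants do not depend on $\D$.

\begin{lemma}\label{lem:mpc}
Let Assumption~\ref{ass:system} hold with $\lambda=1$. Suppose that $V_\D(x)\le\gamma\,x^\top Qx$ for a known $\gamma\ge1$, all data sets $\D$ and all $x\in\X$, and that $N>\gamma^2+1$. Then the MPC laws satisfy Assumption~\ref{ass:iss}.
\end{lemma}

\begin{proof}
Let $\bar z_0,\dots,\bar z_{N-1}$ be optimal at $x$. Pick $i\ge1$ with $\ell(\bar z_i)\le V_\D(x)/(N-1)$. A feasible sequence at $\bar x_1$ is $\bar z_1,\dots,\bar z_{i-1}$, followed by the beginning of an optimal sequence at $\bar x_i$. Hence
\[
V_\D(\bar x_1)\le V_\D(x)-\ell(\bar z_0)+\gamma\ell(\bar z_i)\le\rho^2V_\D(x),\qquad
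\rho^2:=1-\frac1\gamma+\frac{\gamma}{N-1}\in(0,1).
\]

By the error bound of \citet{hoffman1952}, there is $C_1$ such that, for all $z=(x,u)\in\ZZ$ and $x'\in\X$, some $z'=(x',u')\in\ZZ$ satisfies $\|z-z'\|\le C_1\|x-x'\|$. The maps $f_\D$ have a common Lipschitz constant. Using these two facts alternately, we turn an optimal sequence at $x$ into a feasible sequence at $x'$ within distance $C_2\|x-x'\|$. The square root of the cost is a norm on sequences. Thus $\sqrt{V_\D}$ is Lipschitz, uniformly in $\D$.

Since $\Pi f(z)=f(z)$, \eqref{eq:error} gives $\|f(z_t)-f_\D(z_t)\|\le\sqrt n\,q\dist(y_t,\D)$. Therefore
\[
\sqrt{V_\D(x_{t+1})}\le\rho\sqrt{V_\D(x_t)}+C_3\dist(y_t,\D).
\]
Iterating this and using $\ell(z_t)\le V_\D(x_t)\le\gamma\,x_t^\top Qx_t$ proves \eqref{eq:iss}.
\end{proof}

For \eqref{eq:full} with $\lambda=1$, the lemma applies for every $q$ once $N$ is large enough. Indeed, each component of $g_\D$ lies between the extreme stored values, so $u=-g_\D(x)$ is admissible. This input has norm at most $q\|x\|$ and takes the model to the origin in one step.

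\paragraph*{Forgetting rule:}
Fix an integer $T$ with $\Gamma\rho^T\le1/4$. \emph{Block} $k$ consists of the times $kT,\dots,(k+1)T-1$, and its \emph{level} is
\[
j_k:=\lfloor\log_2\|x_{kT}\|\rfloor .
\]
If some $x_{kT}$ is zero, then \eqref{eq:iss} with $t=0$ shows that the system stays at the origin, and we stop updating. Samples are kept in bins $\Bin_i$, $i\in\Z$, which are initially empty. During block $k$, the bins with $i\ge j_k$ are called \emph{upper} and the others \emph{lower}. Each block has three steps.
\begin{enumerate}
\item \emph{Forget.} Simultaneously empty every bin for which another bin of the same kind (upper or lower), with index closer to $j_k$, holds at least as many samples.
\item \emph{Control.} Set $\D_k:=\{0\}\cup\bigcup_i\Bin_i$ and apply $u_t=\kappa_{\D_k}(x_t)$ throughout the block.
\item \emph{Store.} For each $i$ with $j_k\le i\le j_{k+1}$, add to $\Bin_i$ the earliest $y_t$ of the block that satisfies $\dist(y_t,\D_k)\ge2^{i-1}/\Gamma$.
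\end{enumerate}
Nothing is stored when the level decreases. If the bins are pictured as towers along the $\log\|x\|$ axis, the rule keeps the towers that are not hidden from the current state by one at least as tall. Keeping only such dominant records is reminiscent of the bookkeeping used for parity games by \citet{calude2017}.

\section{Theoretical analysis}\label{sec:analysis}

\subsection{Convergence with a bounded data set}

\begin{theorem}\label{thm:samples}
Let Assumptions~\ref{ass:system} and~\ref{ass:iss} hold, and set $H:=(11\Gamma^2)^d$. For every $x_0\in\X$, the forgetting rule is well defined, the constraints are satisfied at all times, and
\[
|\D_k|\le H^2+H+1\quad\forall k\in\N,\qquad\qquad \lim_{t\to\infty}z_t=0 .
\]
In particular, this holds for the MPC scheme \eqref{eq:mpc} under the hypotheses of Lemma~\ref{lem:mpc}.
\end{theorem}

\begin{proof}
Constraint satisfaction is part of Assumption~\ref{ass:iss}. In part a) we bound the size of the data set. In part b) we show that the levels tend to $-\infty$, and in part c) we treat the times inside the blocks.

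\paragraph*{a) Size of the data set:}
Let $j_k\le i\le j_{k+1}$, and let $\Delta$ be the largest value of $\dist(y_t,\D_k)$ in block $k$. By \eqref{eq:iss},
\[
2^i\le\|x_{(k+1)T}\|\le\tfrac14\|x_{kT}\|+\Gamma\Delta\le2^{i-1}+\Gamma\Delta .
\]
Thus $\Delta\ge2^{i-1}/\Gamma$, and the sample required in Step 3 exists. Because it is the earliest such sample, \eqref{eq:iss} bounds its norm by $\Gamma2^{i+1}+2^{i-1}$. Because $\Bin_i\subseteq\D_k$, it is at distance at least $2^{i-1}/\Gamma$ from the samples already in $\Bin_i$. Comparing volumes gives, at all times,
\[
|\Bin_i|\le(8\Gamma^2+2\Gamma+1)^d\le H .
\]
After Step 1, the nonempty upper bins have pairwise different sizes, and so do the nonempty lower bins. Together they hold at most $H(H+1)$ samples.

\paragraph*{b) Convergence of the levels:}
We may assume that no $x_{kT}$ is zero. If Step 3 stores only finitely many samples, then $j_{k+1}<j_k$ for all large $k$, and $j_k\to-\infty$.

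Otherwise, let $h$ be the largest integer for which the event that some bin grows to size $h$ occurs infinitely often. It exists by part a). Call a bin \emph{large} if it holds at least $h$ samples. From some block on, no large bin receives a sample, and we consider only those blocks. At the start of block $k$, set
\[
i_k^+:=\min\{i\ge j_k:\Bin_i\text{ is large}\},\qquad
i_k^-:=\max\{i<j_k:\Bin_i\text{ is large}\},
\]
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Step 1 empties neither of these two bins, since every closer bin of the same kind is smaller.

If $i_k^+$ is finite, that bin receives no sample in Step 3. So in all cases
\begin{equation}\label{eq:barrier}
j_{k+1}<i_k^+ .
\end{equation}
Hence bin $i_k^+$, if it exists, is a large upper bin in the next block, and $i_{k+1}^+\le i_k^+$.

Suppose that $i_k^+$ does not tend to $-\infty$. Then it equals a constant $i^+\in\Z\cup\{+\infty\}$ for all large $k$. For such $k$, every large bin with index below $i^+$ at the start of block $k+1$ is a lower bin. Since $i_k^-<j_k\le i^+$, this gives $i_{k+1}^-\ge i_k^-$. Moreover, if a bin $i$ grows to size $h$ in block $k$, then \eqref{eq:barrier} gives
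\[
i_k^-<j_k\le i\le j_{k+1}<i^+ ,
\]
and therefore $i_{k+1}^-\ge i>i_k^-$. This happens infinitely often, so $i_k^-\to+\infty$. But $i_k^-<j_k$, and $j_k$ is bounded above because $\X$ is compact. This contradiction shows that $j_k\le i_k^+\to-\infty$.

\paragraph*{c) Convergence inside the blocks:}
Since $0\in\D_k$, we have $\dist(y_t,\D_k)\le\|z_t\|$. Induction in \eqref{eq:iss} gives $\|z_{kT+s}\|\le(2\Gamma)^{s+1}\|x_{kT}\|$ for $0\le s<T$. The right-hand side tends to zero by part b).
\end{proof}

Besides $\D_k$, the controller holds the current level, the indices of the at most $2H$ bins that survive Step 1, and the $T$ samples of the current block. The number of samples entering \eqref{eq:mpc} is thus bounded for all time.

\subsection{The number of bits needed by any controller}

Counting real numbers does not give a meaningful lower bound for general controllers, since one real number can encode a whole history. We therefore count memory states. A \emph{finite-state controller} for \eqref{eq:full} consists of a finite set $\Omega$, an initial state $\omega_0\in\Omega$, and maps $\kappa:\Omega\times\X\to\U$ and $\sigma:\Omega\times\X\to\Omega$. It acts by
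\[
u_t=\kappa(\omega_t,x_t),\qquad \omega_{t+1}=\sigma(\omega_t,x_t).
\]
Both maps see the exact current state, and no continuity or computability is required of them. A clock, if used, must be part of $\omega_t$.

The controller has \emph{accuracy} $\eps\ge0$ if $\limsup_{t\to\infty}\|x_t\|\le\eps$ for all $g\in\G$ and all $x_0\in\X$. Let $B(\eps)$ be the least value of $\log_2|\Omega|$ among such controllers, with $B(\eps)=\infty$ if there is none.

\begin{theorem}\label{thm:bits}
Consider the fully actuated system \eqref{eq:full}, with any $n\ge1$ and $q>0$.
\begin{enumerate}
\item[(i)] If $\lambda=1$, there are a finite-state controller and an integer $T_0$ such that $\|x_t\|\le4\cdot2^{-\lfloor t/T_0\rfloor}$ for all $g\in\G$, $x_0\in\X$ and $t\in\N$. In particular, $B(0)<\infty$.
\item[(ii)] If $\lambda<1$, there are $c,C,\eps_0>0$, depending only on $n,q,\lambda$, such that
\[
c\,\eps^{-\nu}\le B(\eps)\le C\,\eps^{-\nu}\quad\text{for }0<\eps\le\eps_0,\qquad \nu:=\frac{n(1-\lambda)}{\lambda}.
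\]
In particular, $B(0)=\infty$.
\end{enumerate}
\end{theorem}

For comparison, describing $g$ on all of $\X$ to precision $\eps$ takes order $\eps^{-n/\lambda}$ bits \citep{kolmogorov1959}. The exponent $\nu$ corresponds to describing it on $\Ball(\eps)$ only. This count does not prove the lower bound. A controller might confine the state to a thin subset of $\Ball(\eps)$, or store information in the digits of $x_t$, and the proof must exclude both possibilities.

\begin{proof}
Part a) proves (i), and part b) proves the upper bound in (ii). For the lower bound, part c) constructs a random system adapted to a given controller, and part d) shows that a controller with little memory fails on some realization.

\paragraph*{a) Lipschitz case:}
We use a zooming strategy, as in quantized control \citep{brockett2000}. Enlarging $q$, we may assume that it is an integer. Set $\mu:=1/(4q)$.

The controller works in phases $k=0,1,\dots$ with scale $r=2^{-k}$. At the start of a phase, the state lies in $\Ball(4r)$, and the controller holds a piecewise constant function $\hat g:\Ball(4r)\to\Ball(1)$ with $\|g-\hat g\|\le r$. For $k=0$, take $\hat g=0$.

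Partition $\Ball(2r)$ into \emph{coarse} cubes of side $2\mu r$, with centers $p_1,\dots,p_J$. The origin is a vertex of this partition, so $\mu r\le\|p_j\|\le(2-\mu)r$. Also partition $\Ball(4r)$ into \emph{fine} cubes of side $\mu^2r$. A \emph{record} for a fine cube is a value of $g$ observed in it, rounded toward zero to a multiple of $\mu r/4$. It approximates $g$ on that cube within $q\mu^2r+\mu r/4=\mu r/2$.

A phase starts with no records and with the list of targets $p_1,\dots,p_J,p_1$. Each step is of one of two types.
\begin{itemize}
\item If the fine cube of $x_t$ has no record, apply $u_t=2r\one-\hat g(x_t)$. Then $r\le\|x_{t+1}\|\le3r$. On observing $x_{t+1}$, create the record from $g(x_t)=x_{t+1}-u_t$.
\item If it has a record $v$, remove the next target $p$ from the list and apply $u_t=p-v$. Then $\|x_{t+1}-p\|\le\mu r/2$. Note the fine cube in which $x_{t+1}$ lands.
\end{itemize}
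In both cases $u_t\in\U$. The phase ends when the list is empty. This takes at most $T_0:=(8/\mu^2)^n+J+1$ steps and leaves the state in $\Ball(2r)$.

By then, the landing cubes of the first $J$ targets all have records. On the $j$th coarse cube, define the new $\hat g$ as the record of the $j$th landing cube. Its error is at most $\frac32q\mu r+\frac12\mu r\le r/2$. The next phase can therefore start, and the stated bound on $\|x_t\|$ follows.

It remains to check that the memory is finite. The records, the values of $\hat g$ and the last input are integer multiples of $\mu r/4$, and these integers are bounded in terms of $q$ because $g(0)=0$. Cube indices and list positions also range over finite sets. Only $k$ is unbounded. However, $\mu r/2\le\|x_t\|\le4r$ for all $t\ge1$, so the measurement confines $k$ to at most $1+\log_2(8/\mu)$ consecutive integers. It suffices to store $k$ modulo a fixed integer, together with a flag for $t=0$.

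\paragraph*{b) H\"older case, upper bound:}
Let $\eps\le1$ and $r_k:=4\cdot2^{-k}$, and let $K$ be the first index with $r_K\le\eps$. For each $k\le K$, partition $\Ball(r_k)$ into $M_k=O(r_k^{-\nu})$ congruent cubes of side at most $(r_k/4q)^{1/\lambda}$. A record for such a cube is a value of $g$ observed in it, rounded toward zero to a multiple of $r_k/4$. It approximates $g$ on the closed cube within $r_k/2$.

At the state $x$, take the largest $k\le K$ with $\|x\|\le r_k$, and look up the cube of the $k$th partition that contains $x$. If it has no record, apply $u=0$ and create the record from the next state. If it has a record $v$, apply $u=-v$, so that the next state has norm at most $r_k/2$. The first case occurs finitely often. Afterwards the state enters $\Ball(r_K)$ and stays there.

We count the possible tables as in \citet{kolmogorov1959}. Complete the $k$th table by giving each cube without a record the rounded value of $g$ at its center. The entry of a cube touching the origin has at most $5^n$ possible values. Entries of cubes that share a face differ by at most $r_k$, which leaves at most $9^n$ possibilities for each further cube. Including the choice of which cubes have records, there are at most $(2\cdot9^n)^{M_k}$ tables. The only other stored item is the index of a cube awaiting its record. Hence $B(\eps)=O(\sum_{k\le K}M_k)=O(\eps^{-\nu})$.

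\paragraph*{c) H\"older case, construction of a random system:}
Fix a controller of accuracy $\eps>0$, and let $S:=|\Omega|$. Decreasing $q$ shrinks $\G$, so we may assume $q\le1/4$. Then $\|g\|\le1$ follows from $g(0)=0$ and \eqref{eq:holder}.

\emph{Parameters.} Choose $b\ge4$ and $c_0>0$, depending only on $n,q,\lambda$, such that
\[
b^{n(1-\lambda)}\ge8,\qquad 2^{n+2}c_0\Big(\frac1{1-b^{-\lambda}}+\frac1{1-b^{\lambda-1}}\Big)\le\frac q2 .
\]
Define length scales $\delta_k:=\delta_0b^{-k}$ and amplitudes $a_k:=c_0\delta_k^\lambda$, where $\delta_0$ is fixed by $a_0=6\eps$. Set
\[
M:=(a_0/\delta_0)^n,\qquad P:=\Big\lfloor\frac{M}{16(n+2)(3b)^n}\Big\rfloor,\qquad P_k:=2^kP .
\]
Then $M$ is a constant multiple of $\eps^{-\nu}$, and $(a_k/\delta_k)^n\ge8^kM$. Take $\eps\le1/2$ small enough that $P\ge1$ and $\delta_0\le1$. For the rest of the proof, let
\[
K:=\lceil\log_2(128\cdot6^nSP)\rceil,\qquad L:=P_K+1,\qquad \eta:=\lceil(SL+1)^{1/n}\rceil\,\delta_K .
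\]
We have $L(3\eta/\delta_K)^n\le2\cdot6^nSL^2\le8\cdot6^nS\,4^KP^2\le8^KP/16$. Since $P\le M$, it follows that
\begin{equation}\label{eq:eta}
L(3\eta)^n\le a_K^n/16,\qquad\text{and in particular}\qquad \eta\le a_K/3\le2\eps .
\end{equation}

\emph{A rough random function.} Let $\phi(x):=\min\{1,\max\{0,2-2\|x\|\}\}$. This function is $2$-Lipschitz, equals $1$ for $\|x\|\le1/2$, and vanishes for $\|x\|\ge1$. With independent $\xi_{k,v}$, uniform on $\Ball(1)$, define on $\X$
\[
G(x):=\sum_{k=0}^Ka_k\sum_{v\in\Z^n\setminus\{0\}}\xi_{k,v}\,\phi(x/\delta_k-v).
\]
Then $G(0)=0$. At each point, at most $2^n$ terms of the inner sum are nonzero. Between two points at distance $r$, the $k$th layer therefore changes by at most $2^{n+2}a_k\min\{1,r/\delta_k\}$. Summing separately over $\delta_k\le r$ and $\delta_k>r$ shows that $G$ satisfies \eqref{eq:holder} with constant $q/2$.

\emph{Writing the memory into the state.} We now perturb $G$ so that the last digits of $x_t$ contain $\omega_t$ and a counter. The lattice $2\delta_K\Z^n$ splits into more than $SL$ cosets of $2\eta\Z^n$. Assign to each pair $(\omega,l)\in\Omega\times(\Z/L\Z)$ its own coset $\Lambda_{\omega,l}$, not containing the origin. Let $Y$ be the finite set of points of $\X$ that lie in an assigned coset. This set is not random.

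For $x\in Y\cap\Lambda_{\omega,l}$, let $\Phi(x)$ be the point of $\Lambda_{\sigma(\omega,x),\,l+1}$ nearest to $\kappa(\omega,x)+G(x)$, with ties broken lexicographically. Put
\[
e(x):=\Phi(x)-\kappa(\omega,x)-G(x),\qquad e(0):=0 .
\]
Then $\|e\|\le\eta$, and distinct points of $Y\cup\{0\}$ are at least $2\delta_K$ apart. By \eqref{eq:eta}, $e$ has H\"older constant at most $2\eta/(2\delta_K)^\lambda\le c_0\le q/2$ on this set. Extend it to $\X$ with constant $q/2$ by the formula for $w^{\max}$ \citep{mcshane1934}. Then $g:=G+e$ belongs to $\G$. Also $\Phi(x)=\kappa(\omega,x)+g(x)\in\X$, so $\Phi$ maps $Y$ into itself.

Start the closed loop for this $g$ in $\X\cap\Lambda_{\omega_0,0}$, which is nonempty because $\eta\le1$. By induction, $x_t\in\Lambda_{\omega_t,t}$ and $x_{t+1}=\Phi(x_t)$. The trajectory is eventually periodic, and accuracy $\eps$ forces its cycle to lie in $\Ball(\eps)$. Consequently, for every realization of $G$, at least one of the events
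\[
E_p:=\{\|\Phi^t(p)\|\le\eps\ \text{ for all }t\in\N\},\qquad p\in Y,
\]
occurs. In part d) we prove that
\begin{equation}\label{eq:small}
\Pr(E_p)\le2^{1-P}\qquad\forall p\in Y .
\end{equation}
Given this, a union bound yields $2^{P-1}\le|Y|\le(5/\delta_K)^n$. Hence
\[
P\le1+n\log_2(5/\delta_0)+nK\log_2b\le C'\big(\log_2S+\log_2(1/\eps)\big),
\]
with $C'$ depending only on $n,q,\lambda$. As $P$ is of order $\eps^{-\nu}$, we obtain $\log_2S\ge c\,\eps^{-\nu}$ for all small $\eps$.

\paragraph*{d) H\"older case, proof of \eqref{eq:small}:}
Fix $p\in Y$ and write $x_t:=\Phi^t(p)$. Set $X_{-1}:=\{0\}$, $X_t:=\{0,x_0,\dots,x_t\}$, and $\Delta_t:=\dist(x_t,X_{t-1})$. For $0\le k\le K$, call the time $t$ \emph{$k$-fresh} if $\Delta_t\ge2\delta_k$, and let $F_k(t)$ be the number of $k$-fresh times in $\{0,\dots,t\}$.

Because of the counter, $x_0,\dots,x_{L-1}$ lie in different nonzero cosets. All these times are therefore $K$-fresh, and
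\[
\tau:=\min\{t:F_k(t)>P_k\text{ for some }k\}\le L-1 .
\]
We show that, before $\tau$, freshness tends to pass to the next coarser scale, and that a $0$-fresh time tends to eject the state from $\Ball(\eps)$.

\emph{A fresh time has an unpredictable successor.} This is a form of local nondeterminism in the sense of \citet{berman1973}. Fix a possible sequence $x_0,\dots,x_t$ in which $t$ is $k$-fresh, and let $v\in\Z^n$ be nearest to $x_t/\delta_k$. Then $\phi(x_t/\delta_k-v)=1$, while $\|x/\delta_k-v\|\ge3/2$ for all $x\in X_{t-1}$. So $v\ne0$, and $\xi_{k,v}$ does not enter $G(x_0),\dots,G(x_{t-1})$.

The event that the orbit begins with this sequence thus depends only on the other coefficients. Conditionally on them, $G(x_t)$ is uniform on a cube of side $2a_k$. The point $x_{t+1}$ is within $\eta$ of a fixed translate of $G(x_t)$. Hence, for every Borel set $A$ determined by $x_0,\dots,x_t$,
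\begin{equation}\label{eq:spread}
\Pr(x_{t+1}\in A\mid x_0,\dots,x_t)\le\frac{\vol(A\oplus\Ball(\eta))}{(2a_k)^n}.
\end{equation}
For $k=0$, using $\eta\le2\eps$ and $a_0=6\eps$, this gives
\begin{equation}\label{eq:top}
\Pr(\|x_{t+1}\|\le\eps\mid x_0,\dots,x_t)\le\tfrac12\qquad\text{if $t$ is $0$-fresh.}
\end{equation}

\emph{Freshness passes to the next scale.} We claim that, for $k\ge1$,
\begin{equation}\label{eq:cascade}
\Pr(t+1\text{ is not $(k-1)$-fresh}\mid x_0,\dots,x_t)\le\tfrac1{16}\qquad\text{if $t<\tau$ and $t$ is $k$-fresh.}
\end{equation}
By \eqref{eq:spread}, it suffices to bound the volume of $X_t\oplus\Ball(2\delta_{k-1}+\eta)$. If $\eta\ge\delta_{k-1}$, this volume is at most $L(6\eta)^n$, and \eqref{eq:cascade} follows from \eqref{eq:eta}.

If $\eta<\delta_{k-1}$, the set is covered by cubes of side $w:=6\delta_{k-1}$ centered at the points of $X_t$. Add these cubes in chronological order. The cube at $x_s$ is a translate of an earlier cube by a vector of norm $\Delta_s$, so it adds volume at most $w^n\min\{1,n\Delta_s/w\}$.

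Since $t<\tau$, at most $P_k$ of the times $s\le t$ are $k$-fresh. Each remaining time is $i$-fresh but not $(i-1)$-fresh for some $k<i\le K$. For each $i$ there are at most $P_i$ such times, and they satisfy $\Delta_s<2\delta_{i-1}$. As $b\ge4$, the total volume is at most
\[
w^n\Big(1+P_k+\frac n3\sum_{i>k}P_i\,b^{k-i}\Big)\le(n+2)P_k\,w^n .
\]
Dividing by $(2a_k)^n$ gives at most $(n+2)(3b)^n\,2^kP/(8^kM)\le1/16$. This proves \eqref{eq:cascade}.

\emph{Combining the estimates.} For a fixed $k$, call a $k$-fresh time $t<\tau$ \emph{lucky} if the event in \eqref{eq:top} (for $k=0$) or in \eqref{eq:cascade} (for $k\ge1$) occurs. The successive $k$-fresh times before $\tau$, set to $\infty$ once there are no more, are stopping times. Whether one of them is lucky is known by the next. By repeated conditioning, any $j$ prescribed members of this sequence are all finite and lucky with probability at most $2^{-j}$ if $k=0$, and at most $16^{-j}$ if $k\ge1$.

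Let $k^*$ be the smallest $k$ with $F_k(\tau)>P_k$. Exactly $P_{k^*}$ of the times before $\tau$ are $k^*$-fresh.
\begin{itemize}
\item If $k^*=0$ and $E_p$ occurs, all $P$ of them are lucky. This has probability at most $2^{-P}$.
\item If $k^*=k\ge1$, then $F_{k-1}(\tau)\le P_k/2$. The successors of the $P_k$ times are distinct and no later than $\tau$, so at least $P_k/2$ of those times are lucky. This has probability at most $2^{P_k}16^{-P_k/2}=2^{-P_k}$.
\end{itemize}
Therefore $\Pr(E_p)\le\sum_{k\ge0}2^{-2^kP}\le2^{1-P}$, which is \eqref{eq:small}.
\end{proof}

The last step of part c) weighs a short description against a random function, as in the lower bounds of \citet{gennaro2000}. Here the description is a single point of the limit cycle. The perturbation $e$ makes it short, because it leaves no further digits of $x_t$ available to the controller.

\section{Example}\label{sec:example}

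We compare the forgetting rule with a sliding window, on an example that can be solved exactly. Take \eqref{eq:full} with $n=1$, $\lambda=1$ and $q=8$, and use the deadbeat law $\kappa_\D=-g_\D$. This is the MPC law for $N=2$ when the input weight is set to zero.

We have $|u_t|\le q|x_t|$ and $|x_{t+1}|\le q\dist(x_t,\D)$. So Assumption~\ref{ass:iss} holds with $\Gamma=q^2$ and any $\rho\in(0,1)$, and we may take $T=1$. By Theorem~\ref{thm:samples}, a single data budget gives convergence for all $g\in\G$. No sliding window does.

\begin{proposition}\label{prop:window}
In this setting, let $W\ge1$ and use at time $t$ the data set $\{0\}\cup\{x_s:\max\{0,t-W\}\le s<t\}$. There are $g\in\G$ and $x_0\in\X$ for which $\limsup_{t\to\infty}|x_t|=1/8$.
\end{proposition}

\begin{proof}
Let $p_k:=2^{k-W-4}$ for $0\le k\le W+1$, and set $p_{-1}:=0$ and $p_{W+2}:=p_0$. Define $g(0):=0$ and
\[
g(p_k):=g(p_{k-1})+p_{k+1},\qquad k=0,\dots,W+1 .
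\]
Interpolate linearly, and extend by constants outside $[0,1/8]$. All slopes lie in $[0,4]$ and $0\le g\le1/4$, so $g\in\G$.

Start at $x_0=p_0$. We show by induction that the state cycles through $p_0,\dots,p_{W+1}$. When $x_t=p_k$, the data set contains $p_{k-1}$ but neither $p_k$ nor $p_{k+1}$. Every data point $y$ thus satisfies $y\le p_{k-1}$ or $y\ge4p_k$. In both cases,
\[
|g(y)-g(p_{k-1})|\le4|y-p_{k-1}|\le8\big(|p_k-y|-|p_k-p_{k-1}|\big).
\]
Both kinky inference bounds at $p_k$ are therefore attained by the sample $p_{k-1}$. The prediction is $g(p_{k-1})$, and $x_{t+1}=p_{k+1}$. The largest point of the cycle is $p_{W+1}=1/8$.
\end{proof}

The amplitude of this cycle does not decrease with the window length. A longer window only makes the bursts less frequent.

\section{Conclusion}\label{sec:conclusion}

For noise-free Lipschitz systems satisfying the hypotheses of Lemma~\ref{lem:mpc}, MPC with kinky inference converges to the origin with neither excitation nor a growing data set. For fully actuated systems, a deterministic time-invariant controller with finitely many states can guarantee convergence exactly when $\lambda=1$. For $\lambda<1$, it needs order $\eps^{-n(1-\lambda)/\lambda}$ bits to guarantee accuracy $\eps$.

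Several questions remain. Theorem~\ref{thm:samples} gives neither a convergence rate nor Lyapunov stability, and we do not claim that its budget is optimal. The controller of Theorem~\ref{thm:bits}(i) has a rate, but it probes the system deliberately. The lower bound counts bits. It does not cover randomized controllers or controllers with a free clock, nor does it decide whether a bounded number of exact samples can suffice when $\lambda<1$.

\begin{thebibliography}{99}
\small

\bibitem[Aswani et~al.(2013)]{aswani2013}
A.~Aswani, H.~Gonzalez, S.~S. Sastry, and C.~Tomlin.
Provably safe and robust learning-based model predictive control.
\emph{Automatica}, 49(5):1216--1226, 2013.

\bibitem[Berman(1973)]{berman1973}
S.~M. Berman.
Local nondeterminism and local times of Gaussian processes.
\emph{Indiana University Mathematics Journal}, 23:69--94, 1973.

\bibitem[Brockett and Liberzon(2000)]{brockett2000}
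R.~W. Brockett and D.~Liberzon.
Quantized feedback stabilization of linear systems.
\emph{IEEE Transactions on Automatic Control}, 45(7):1279--1289, 2000.

\bibitem[Calliess(2014)]{calliess2014}
J.-P. Calliess.
\emph{Conservative decision-making and inference in uncertain dynamical systems}.
PhD thesis, University of Oxford, 2014.

\bibitem[Calliess et~al.(2020)]{calliess2020}
J.-P. Calliess, S.~J. Roberts, C.~E. Rasmussen, and J.~Maciejowski.
Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control.
\emph{Automatica}, 122:109216, 2020.

\bibitem[Calude et~al.(2017)]{calude2017}
C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li, and F.~Stephan.
Deciding parity games in quasipolynomial time.
In \emph{ACM Symposium on Theory of Computing}, 2017.

\bibitem[Dar and Feder(2011)]{dar2011}
R.~Dar and M.~Feder.
Finite-memory prediction as well as the empirical mean.
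arXiv:1102.2836, 2011.

\bibitem[Dekel et~al.(2008)]{dekel2008}
O.~Dekel, S.~Shalev-Shwartz, and Y.~Singer.
The Forgetron: a kernel-based perceptron on a budget.
\emph{SIAM Journal on Computing}, 37(5):1342--1372, 2008.

\bibitem[Gennaro and Trevisan(2000)]{gennaro2000}
R.~Gennaro and L.~Trevisan.
Lower bounds on the efficiency of generic cryptographic constructions.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2000.

\bibitem[Grimm et~al.(2005)]{grimm2005}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel.
Model predictive control: for want of a local control Lyapunov function, all is not lost.
\emph{IEEE Transactions on Automatic Control}, 50(5):546--558, 2005.

\bibitem[Hellman and Cover(1970)]{hellman1970}
M.~E. Hellman and T.~M. Cover.
Learning with finite memory.
\emph{Annals of Mathematical Statistics}, 41(3):765--782, 1970.

\bibitem[Hoffman(1952)]{hoffman1952}
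A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kolmogorov1959}
A.~N. Kolmogorov and V.~M. Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

\bibitem[Limon et~al.(2017)]{limon2017}
D.~Limon, J.~Calliess, and J.~M. Maciejowski.
Learning-based nonlinear model predictive control.
\emph{IFAC-PapersOnLine}, 50(1):7769--7776, 2017.

\bibitem[Liu(2026)]{liu2026}
Z.~Liu.
A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems.
arXiv:2608.08028, 2026.

\bibitem[McShane(1934)]{mcshane1934}
E.~J. McShane.
Extension of range of functions.
\emph{Bulletin of the American Mathematical Society}, 40(12):837--842, 1934.

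\bibitem[Shakouri et~al.(2026)]{shakouri2026}
A.~Shakouri, M.~Heidema, and H.~J. van Waarde.
Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback.
arXiv:2608.19010, 2026.

\bibitem[Umlauft and Hirche(2020)]{umlauft2020a}
J.~Umlauft and S.~Hirche.
Feedback linearization based on Gaussian processes with event-triggered online learning.
\emph{IEEE Transactions on Automatic Control}, 65(10):4154--4169, 2020.

\bibitem[Umlauft et~al.(2020)]{umlauft2020b}
J.~Umlauft, T.~Beckers, A.~Capone, A.~Lederer, and S.~Hirche.
Smart forgetting for safe online learning with Gaussian processes.
In \emph{Learning for Dynamics and Control}, PMLR 120:160--169, 2020.

\bibitem[Xie and Guo(2000)]{xie2000}
L.-L. Xie and L.~Guo.
How much uncertainty can be dealt with by feedback?
\emph{IEEE Transactions on Automatic Control}, 45(12):2203--2217, 2000.

\bibitem[Zuliani et~al.(2024)]{zuliani2024}
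R.~Zuliani, R.~Soloperto, and J.~Lygeros.
Convergence guarantees for adaptive model predictive control with kinky inference.
In \emph{Learning for Dynamics and Control}, PMLR 242:1058--1070, 2024. arXiv:2312.11329.

\end{thebibliography}
\end{document}
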